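# Unsaturated naive Bayes models can be curved exponential families

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that for every $n\ge 4$ the naive Bayes model with $n$ binary features, $2^{n-1}-1$ classes and strictly positive parameters is an open subset of the probability simplex. This model is therefore a curved exponential family, although it omits a set of distributions of positive volume. Consequently, the theorems of Geiger, Heckerman, King and Meek on the non-smoothness of naive Bayes models cannot be extended to all unsaturated models with at least two classes. We also show that this extension does hold when one feature has more values than each of the others.

## 1 Introduction

A naive Bayes model, or latent class model, consists of the distributions of discrete features that are independent given a hidden class. Throughout, its parameters are strictly positive. With one class it is the independence model. With sufficiently many classes it is *saturated*, meaning that it contains every positive distribution. At both extremes the model is a smooth manifold, and hence a curved exponential family (CEF). This is the geometric assumption under which Haughton (1988) justified the Bayesian Information Criterion (BIC).

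Geiger, Heckerman, King and Meek (1999, 2001) showed that the assumption can fail between the extremes. They proved that the model with $k\ge2$ classes and $n$ binary features is not a smooth manifold when $n\ge 2k$, and they gave a similar bound for arbitrary discrete features. With binary features, saturation occurs only at $k=2^{n-1}$ (Montúfar, 2013). It is natural to ask whether their conclusion holds all the way to saturation.

Later work describes several of these models in detail. The inequalities and boundary strata are known for two classes (Allman et al., 2015, 2019). Seigal and Montúfar (2018) found the inequalities for three classes and three binary features. The model with $n\ge5$ binary features has full dimension once $k\ge 2^n/(n+1)$ (Catalisano et al., 2011), but this says only that some of its points are interior points. To our knowledge, no unsaturated naive Bayes model with at least two classes was known to be a CEF.

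We exhibit one for every $n\ge4$: the model with $n$ binary features and $2^{n-1}-1$ classes. Each of its distributions, however degenerate, has a representation at which the Jacobian of the parameterization has full rank. Thus the model is open. The smallest example in this family has four features and seven classes.

We then show that the answer depends on the sizes of the features. If one feature has more values than each of the others, the model is a CEF only when it has one class or is saturated. In the Appendix we prove that the closures of our binary examples are topological balls, and we find all singular points of the corresponding model with three features.

## 2 Background

We first describe naive Bayes models as sets of tables, and then reduce the question of smoothness to one of openness.

### 2.1 Naive Bayes models

Let $F_1,\ldots,F_n$ be features, where $n\ge2$ and $F_i$ has $k_i\ge2$ values. A *table* is an element of $E=\mathbb R^{k_1}\otimes\cdots\otimes\mathbb R^{k_n}$. A vector or table is *positive* if all its entries are strictly positive. Let $\Delta$ be the set of positive tables with sum one.

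A *term* is a table $a_1\otimes\cdots\otimes a_n$ in which every $a_i$ is positive. Let $C_k$ be the cone of sums of $k$ terms. The naive Bayes model with $k$ classes is
$$M_k=C_k\cap\Delta .$$
The probability of a class is the sum of the entries of its term. The conditional distributions of the features are the normalized marginals of that term. Since a term can be halved, $C_k\subseteq C_{k+1}$. The closure $\overline M_k$ is the model obtained by allowing zero parameters, because the enlarged parameter space is compact.

We use two facts from Montúfar (2013, Theorem 13 and its proof). The first is that $M_k=\Delta$ whenever $k\ge \prod_i k_i/\max_i k_i$. The second is the following.

**Proposition 1** *Suppose that any two cells in the support of a table $q$ differ in at least two coordinates. If $q$ is a sum of tables $a_1\otimes\cdots\otimes a_n$ with nonnegative $a_i$, then each summand is supported on at most one cell.*

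Indeed, the support of a summand is a Cartesian product. If it has more than one cell, it has two cells that differ in a single coordinate.

### 2.2 Curved exponential families

The map from $\Delta$ to the natural parameters of the multinomial family is a diffeomorphism. Hence $M_k$ is a CEF, in the sense of Geiger et al. (1999), exactly when it is a smooth embedded submanifold of $\Delta$. Their method of counting tangent vectors shows that such a submanifold must have full dimension. The form of the argument below is familiar from the study of secant varieties.

**Proposition 2** *For $k\ge2$, the model $M_k$ is a CEF if and only if it is open in $\Delta$.*

**Proof:** An open set is a submanifold. Conversely, suppose that $M_k$ is a submanifold, and fix $u\in M_1$. For every $x\in M_1$ the segment from $u$ to $x$ lies in $M_k$, so $x-u$ is tangent to $M_k$ at $u$. Since $M_1$ spans $E$, these vectors span the tables with sum zero. The connected manifold $M_k$ therefore has the dimension of $\Delta$, and so it is open. □

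## 3 Some unsaturated naive Bayes models are CEFs

In this section all features are binary, so that $\dim E=2^n$.

**Theorem 3** *Let $n\ge4$ and $k=2^{n-1}-1$. The naive Bayes model with $n$ binary features and $k$ classes is open in $\Delta$ and is not dense. In particular, it is an unsaturated CEF. Every distribution in it is the image of a parameter point at which the Jacobian has rank $2^n-1$.*

Call a table $q$ *$m$-regular* if every table $q'$ in a neighborhood of $q$ in $E$ is a sum of $m$ terms that depend smoothly on $q'$. Such a table is an interior point of $C_m$. It is also $(m+1)$-regular, by halving a term.

To prove that $q$ is $m$-regular, it suffices to find a smooth family of $m$-tuples of terms whose sum, at some point, equals $q$ and has a surjective derivative. The implicit function theorem then gives the required local representation.

We first treat distributions with dependent features, and then product distributions.

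### 3.1 Dependent features

Let $n\ge3$ and $k=2^{n-1}-1$, and fix $p\in M_k\setminus M_1$. For a term $x=a_1\otimes\cdots\otimes a_n$, define the two-dimensional space
$$L_i(x)=a_1\otimes\cdots\otimes a_{i-1}\otimes\mathbb R^2\otimes a_{i+1}\otimes\cdots\otimes a_n .$$
Every positive element $y$ of $L_i(x)$ is a term, and $L_i(y)=L_i(x)$.

The proof follows the count $2^n=2k+2$. We let each of $k$ terms vary in one of its spaces $L_i$, which supplies $2k$ directions. Two more come from a linear transformation of one feature. All these variations are linear, so they can cancel a small displacement of another term exactly. This lets us move the terms, one at a time, until the $2k+2$ directions are independent.

Since $p$ is not a product distribution, some feature is not independent of the remaining features taken together. We may assume that it is $F_1$. Write tables as $2\times2^{n-1}$ matrices with rows indexed by $F_1$. The rows $p_1,p_2$ of $p$ are then linearly independent.

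A $2\times2$ matrix $A$ acts on tables by left multiplication, replacing the factor $a_1$ of a term $x$ by $Aa_1$. Thus $Ax$ is a term whenever it is positive. For $\sigma\in\mathbb R^2$ put
$$A(\sigma)=\begin{pmatrix}1+\sigma_1&\sigma_2\\0&1\end{pmatrix},\qquad z_1=\begin{pmatrix}p_1\\0\end{pmatrix},\qquad z_2=\begin{pmatrix}p_2\\0\end{pmatrix},$$
so that
$$A(\sigma)p=p+\sigma_1z_1+\sigma_2z_2. \qquad (1)$$

The first lemma adapts the reduction step in Carathéodory's theorem.

**Lemma 4** *Let $p=x_1+\cdots+x_r$ be a representation with the least possible number of terms. Then $z_1,z_2,x_1,\ldots,x_r$ are linearly independent.*

**Proof:** Suppose that there is a nontrivial relation
$$\alpha z_1+\beta z_2=\sum_{c=1}^r\lambda_cx_c .$$
Since $z_1$ and $z_2$ are independent, some $\lambda_c$ is nonzero. The second row of the left side is zero and every $x_c$ is positive, so the $\lambda_c$ take both signs. Negate the relation if necessary so that $\beta\ge0$. Then multiply it by a positive number so that $\max_c\lambda_c=1$. By Eq. (1),
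$$A(-\alpha,-\beta)\,p=\sum_{c=1}^r(1-\lambda_c)x_c .$$

The right side is a sum of at least one and at most $r-1$ terms. In particular, its first row $(1-\alpha)p_1-\beta p_2$ is positive, which forces $1-\alpha>0$. Hence
$$A(-\alpha,-\beta)^{-1}=\begin{pmatrix}1/(1-\alpha)&\beta/(1-\alpha)\\0&1\end{pmatrix}$$
maps positive vectors to positive vectors, and so maps terms to terms. Applying it to both sides expresses $p$ with fewer than $r$ terms, a contradiction. □

The second lemma shows that a term can be moved slightly within a proper subspace to a position from which a change of one factor leaves that subspace.

**Lemma 5** *Let $U$ be a proper linear subspace of $E$ containing a term $x$. Arbitrarily close to $x$ there is a term $y\in U$ such that $L_i(y)\not\subseteq U$ for some $i$.*

**Proof:** Write $x=a_1\otimes\cdots\otimes a_n$. Every neighborhood of $a_i$ spans $\mathbb R^2$. We can therefore choose positive vectors $b_i$, as close to $a_i$ as we wish, with $b_1\otimes\cdots\otimes b_n\notin U$. Put
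$$x^{(i)}=b_1\otimes\cdots\otimes b_i\otimes a_{i+1}\otimes\cdots\otimes a_n .$$
Since $x^{(0)}\in U$ and $x^{(n)}\notin U$, there is an $i$ with $x^{(i-1)}\in U$ and $x^{(i)}\notin U$. Take $y=x^{(i-1)}$, and note that $x^{(i)}\in L_i(y)$. □

For $0\le l\le m$, define an *$(m,l)$-frame* to consist of a point $\sigma\in\mathbb R^2$, terms $x_1,\ldots,x_m$, and, for each $c\le l$, an index $i_c$ and a table $v_c\in L_{i_c}(x_c)$, subject to three conditions:

(a) the tables $z_1,z_2,x_1,\ldots,x_m,v_1,\ldots,v_l$ are linearly independent;

(b) $x_1+\cdots+x_m=A(\sigma)p$;

(c) $A(\sigma)$ is invertible and every $A(\sigma)^{-1}x_c$ is positive.

Conditions (a) and (c) persist under small perturbations.

**Lemma 6** *(i) If $l<m\le k$ and an $(m,l)$-frame exists, then an $(m,l+1)$-frame exists. (ii) If an $(m,1)$-frame exists, then an $(m+1,0)$-frame exists.*

**Proof:** (i) Let $U$ be the span of the tables in (a). Its dimension is $m+l+2\le2k+1<2^n$. Put $j=l+1$. Lemma 5 gives a term $y\in U$, arbitrarily close to $x_j$, and an index $i$ with $L_i(y)\not\subseteq U$.

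Expand $y$ in the basis (a) of $U$. The coefficient of $x_j$ is close to one and the other coefficients are close to zero. Dividing $y$ by the coefficient of $x_j$ does not change $L_i(y)$. We may therefore assume that
$$y=x_j+\tau_1z_1+\tau_2z_2+\sum_{c\ne j}d_c . \qquad (2)$$
Here $d_c$ is a combination of $x_c$ and $v_c$ for $c<j$, and a multiple of $x_c$ for $c>j$. The vector $\tau$ and the tables $d_c$ can be made as small as we wish.

Set
$$\sigma'=\sigma+\tau,\qquad x'_j=y,\qquad x'_c=x_c-d_c\quad(c\ne j).$$
For $c<j$ the table $x'_c$ is a positive element of $L_{i_c}(x_c)$. It is therefore a term, and $v_c\in L_{i_c}(x'_c)$. For $c>j$ it is a positive multiple of $x_c$. By Eqs. (1) and (2),
$$\sum_c x'_c=\sum_cx_c+\tau_1z_1+\tau_2z_2=A(\sigma')p .$$
Thus (b) holds for the new data, and (a) and (c) hold because the changes are small.

All the tables $z_1,z_2,x'_1,\ldots,x'_m,v_1,\ldots,v_l$ lie in $U$. Taking $i_j=i$ and any $v_j\in L_i(y)\setminus U$ gives an $(m,l+1)$-frame.

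(ii) Discard $v_1$ and replace $x_1$ by the two tables $\frac12x_1\pm\epsilon v_1$. They have sum $x_1$ and span the same plane as $x_1$ and $v_1$. For small $\epsilon>0$ they are terms and satisfy (c). □

**Theorem 7** *For $n\ge3$ binary features and $k=2^{n-1}-1$, every $p\in M_k\setminus M_1$ is $k$-regular.*

**Proof:** Lemma 4 gives an $(r,0)$-frame with $\sigma=0$ and $r\le k$. Alternating the two parts of Lemma 6 produces a $(k,0)$-frame. Applying part (i) another $k$ times produces a $(k,k)$-frame. For this frame, the $2k+2$ tables in (a) form a basis of $E$.

For $\tau\in\mathbb R^2$ and $\alpha,\beta\in\mathbb R^k$ near zero, define
$$\Phi(\tau,\alpha,\beta)=\sum_{c=1}^kA(\sigma+\tau)^{-1}\big((1+\alpha_c)x_c+\beta_cv_c\big).$$
By (c) each summand is a term, and by (b) we have $\Phi(0)=p$. Write $A=A(\sigma)$. At zero,
$$\frac{\partial\Phi}{\partial\alpha_c}=A^{-1}x_c,\qquad \frac{\partial\Phi}{\partial\beta_c}=A^{-1}v_c,\qquad \frac{\partial\Phi}{\partial\tau_j}=-A^{-1}\frac{\partial A}{\partial\sigma_j}\,p=-A^{-1}z_j .$$
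These tables form a basis of $E$, so the derivative of $\Phi$ is surjective. □

### 3.2 Independent features

For a product distribution the tables $z_1$ and $z_2$ are proportional, and the preceding argument does not apply. We use an explicit representation instead. This is where the assumption $n\ge4$ is needed.

**Lemma 8** *For $n\ge4$ binary features, every term is $(7\cdot2^{n-4})$-regular.*

**Proof:** First let $n=4$ and $p=a_1\otimes\cdots\otimes a_4$. Choose $b_i$ linearly independent of $a_i$ such that $a_i\pm b_i$ are positive. The table
$$x(\xi)=\bigotimes_{i=1}^4(a_i+\xi_ib_i)$$
is a term for $\xi$ in a neighborhood of $[-1,1]^4$, and $x(0)=p$. Consider six lines in $\mathbb R^4$, each parameterized by $s$:
$$\begin{array}{lll}\ell_1=(s,0,0,0),&\ell_2=(1,s,0,0),&\ell_3=(1,1,s,0),\\ \ell_4=(1,-1,0,s),&\ell_5=(-1,0,s,0),&\ell_6=(-1,s,1,0).\end{array}$$

Place weight one at the origin. For $j=1,\ldots,6$ in turn, take the weight at the point $s=0$ of $\ell_j$ and divide it equally between the points $s=\pm1$. Since $x(\xi)$ is affine along each line, the weighted sum of the corresponding tables remains $p$. We end with seven points,
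$$(1,1,\pm1,0),\quad(1,-1,0,\pm1),\quad(-1,\pm1,1,0),\quad(-1,0,-1,0).$$
The last has weight $1/4$ and the others have weight $1/8$.

We claim that the weighted sum, as a function of the seven points and their weights, has a surjective derivative here. We check this by the usual dual form of Terracini's lemma. Let $\phi$ be a linear functional that annihilates the image of the derivative, and put $f(\xi)=\phi(x(\xi))$. Then $f$ and its gradient vanish at the seven points. Since the tables $x(\xi)$ span $E$, it suffices to prove that $f=0$.

The polynomial $f$ and its partial derivatives are affine in each variable. If they vanish at two points of $\ell_j$, they vanish on all of $\ell_j$. Taking the lines in reverse order, we find that they vanish on all six lines.

Write $f=(1+\xi_1)h+(1-\xi_1)g$, where $h$ and $g$ depend on $\xi_2,\xi_3,\xi_4$. The points $s=\pm1$ of $\ell_1$ show that $h$ and $g$ have no constant or linear part. Thus
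$$h=h_{23}\xi_2\xi_3+h_{24}\xi_2\xi_4+h_{34}\xi_3\xi_4+h_{234}\xi_2\xi_3\xi_4,$$
and similarly for $g$. On $\xi_1=1$ we have $f=2h$, so the following polynomials in $s$ vanish:
$$\begin{aligned}\ell_2:&\quad \partial_3h=h_{23}s,\qquad\partial_4h=h_{24}s,\\ \ell_3:&\quad\partial_4h=h_{24}+(h_{34}+h_{234})s,\\ \ell_4:&\quad\partial_3h=-h_{23}+(h_{34}-h_{234})s.\end{aligned}$$
Hence $h=0$. Now $\partial_1f=-g$ everywhere, and $f=2g$ on $\xi_1=-1$. So the following also vanish:
$$\begin{aligned}\ell_3:&\quad g=g_{23}s,&\qquad\ell_4:&\quad g=-g_{24}s,\\ \ell_5:&\quad\partial_4g=g_{34}s,&\ell_6:&\quad\partial_4g=g_{34}+(g_{24}+g_{234})s.\end{aligned}$$
Hence $g=0$. This proves the claim, and $p$ is $7$-regular.

Finally, suppose that a term $p$ is $m$-regular, and let $a\in\mathbb R^2$ be positive. Write $a=a'+a''$ with $a',a''$ positive and linearly independent. Every table near $p\otimes a$ has the form $q'\otimes a'+q''\otimes a''$, where $q'$ and $q''$ are near $p$ and depend linearly on the table. Thus $p\otimes a$ is $2m$-regular, and the lemma follows by induction on $n$. □

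**Proof of Theorem 3:** Since $7\cdot2^{n-4}=2^{n-1}-2^{n-4}\le k$, Theorem 7 and Lemma 8 show that every $p\in M_k$ is $k$-regular. Hence $M_k$ is open. The parameters of the model are smooth functions of the terms, so the parameterization has a smooth right inverse near $p$. Its Jacobian has rank $2^n-1$ at the corresponding parameter point.

By Proposition 1, the uniform distribution on the $2^{n-1}$ cells of even parity does not belong to $\overline M_k$. The positive distributions close to it form a nonempty open set disjoint from $M_k$. □

Geiger et al. (1999) also consider general directed acyclic graph (DAG) models in which a hidden variable has many children. Theorem 3 shows that having many children does not by itself force a singularity, even in an unsaturated model.

**Corollary 9** *For every $m\ge0$ there is a DAG model with $m+4$ observed binary variables, all children of one hidden variable with seven values, whose image under strictly positive parameters is an unsaturated CEF.*

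**Proof:** Take a complete DAG on $H,G_1,\ldots,G_m$ with the hidden variable $H$ first. Make each of these variables a parent of $F_1,\ldots,F_4$. The joint distribution of $H$ and $G=(G_1,\ldots,G_m)$ is an arbitrary positive distribution. The model therefore consists of the distributions for which every slice $p(g,\cdot)$ lies in the cone $C_7$ for four binary features. By Theorem 3, this set is open and not dense. □

## 4 Models with a unique largest feature

We now identify a family of sample spaces on which the conclusion of Geiger et al. (1999) holds all the way to saturation. It includes, for example, the spaces obtained from those of Theorem 3 by making one feature ternary.

**Theorem 10** *Suppose that $k_n>k_i$ for every $i<n$, and let $K=k_1\cdots k_{n-1}$. Then $M_k$ is a CEF if and only if $k=1$ or $k\ge K$.*

**Proof:** The model is the independence model for $k=1$ and is $\Delta$ for $k\ge K$. Let $2\le k<K$. By Proposition 2, it suffices to show that $C_k$ is not open in $E$.

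Number the values of each feature from zero, and put $d=k_n-1$. For a cell $j=(j_1,\ldots,j_{n-1})$ of the first $n-1$ features, let $\gamma(j)\in\{0,\ldots,d-1\}$ be the residue of $\sum_i j_i$ modulo $d$. Since $k_i\le d$ for $i<n$, changing one coordinate of $j$ changes $\gamma(j)$.

Choose a set $J$ of $k$ such cells and another cell $j^*\notin J$. Writing $e$ for the standard basis vectors, put
$$q=\sum_{j\in J}e_j\otimes e_{\gamma(j)} .$$
This table satisfies the hypothesis of Proposition 1, and it does not use the value $d$ of $F_n$.

For $\epsilon>0$ let $N_i=I+\epsilon\mathbf 1\mathbf 1^T$, an invertible $k_i\times k_i$ matrix with positive entries. Then $q_\epsilon=(N_1\otimes\cdots\otimes N_n)q$ lies in $C_k$. If $C_k$ were open, then for each $\epsilon$ there would be an $\eta\in(0,\epsilon)$ with
$$q_\epsilon+\eta\,e_{j^*}\otimes N_ne_d=\sum_{c=1}^kw_c\otimes b_c, \qquad (3)$$
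where the $w_c$ are product distributions of the first $n-1$ features and the $b_c$ are positive vectors.

Apply the functional $b\mapsto(N_n^{-1}b)_d$ to the last factor of Eq. (3). It annihilates $q_\epsilon$, and so expresses $\eta e_{j^*}$ as a combination of the $w_c$. Hence $e_{j^*},w_1,\ldots,w_k$ are linearly dependent.

As $\epsilon\to0$, the $w_c$ and $b_c$ remain bounded, so they converge along a subsequence. Their limits represent $q$ with $k$ nonnegative summands. By Proposition 1, the limits of the $w_c$ are the tables $e_j$, $j\in J$, in some order. Together with $e_{j^*}$ these are linearly independent. This is a contradiction, because linear dependence is preserved under limits. □

## 5 Discussion

The models of Theorem 3 satisfy the smoothness assumption of Haughton (1988). They are not identifiable, and their parameterizations still have critical points. We make no claim that BIC approximates the marginal likelihood for priors placed on the network parameters. That question depends on all the representations of a distribution (see Rusakov and Geiger, 2005), whereas openness requires only one good representation.

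Openness also has a consequence for estimation. When all cell counts are positive, the log-likelihood is strictly concave on $\Delta$, and its only local maximum is the empirical distribution. For the models of Theorem 3, a maximum likelihood estimate with positive parameters must therefore fit such data exactly. If no exact fit with positive parameters exists, every maximizer in the closed parameter space has a zero parameter.

We have not determined, for general $n$, the least $k\ge2$ for which the model with $n$ binary features is a CEF. The construction in Section 3.1 supplies $2k+2$ directions, so it does not decide even the case $k=2^{n-1}-2$. We also leave open whether unsaturated CEFs with $k\ge2$ exist when the two largest features have the same number of values and that number is at least three.

## Appendix

Geiger et al. (1999) end with a discussion of the singularities that remain in the two-class model when zero parameters are allowed. Here we determine the topology of the closures of the models in Theorem 3, and then show that the assumption $n\ge4$ cannot be weakened to $n\ge3$.

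We use a special case of Lemma 2.3 of Galashin, Karp and Lam (2022). Let $Q$ be a nonempty bounded open subset of $\mathbb R^D$. Let $(T_t)_{t\in\mathbb R}$ be a continuous one-parameter group of linear maps such that, for every $t>0$, we have $T_t\overline Q\subseteq Q$ and $\|T_tx\|<\|x\|$ for all $x\ne0$. Then $\overline Q$ is homeomorphic to a closed $D$-dimensional ball.

**Theorem 11** *For $n\ge4$ binary features and $k=2^{n-1}-1$, the set $\overline M_k$ is homeomorphic to a closed ball of dimension $2^n-1$. Its interior in the affine space of tables with sum one is exactly $M_k$.*

**Proof:** Take the uniform distribution as the origin of this affine space. Let $T_t$ be the $n$-fold tensor power of
$$\frac12\begin{pmatrix}1+e^{-t}&1-e^{-t}\\1-e^{-t}&1+e^{-t}\end{pmatrix}.$$
These maps form a group and fix the origin. On the tables with sum zero, $T_t$ is symmetric with eigenvalues $e^{-t},\ldots,e^{-nt}$. It is therefore a strict contraction for $t>0$.

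For $t>0$ the map $T_t$ also sends every product distribution, with zeros allowed, to a term. Thus $T_t\overline M_k\subseteq M_k$. By Theorem 3, the cited lemma applies to $Q=M_k$.

If $p$ is interior to $\overline M_k$, then $T_{-t}p\in\overline M_k$ for small $t>0$, and so $p\in M_k$. The converse holds because $M_k$ is open. □

Thus a point of this closed model lies on its boundary exactly when each of its representations has a zero parameter. Krone and Kubjas (2021, Proposition 5.3) prove the analogous criterion for positive matrices whose rank equals their nonnegative rank.

**Theorem 12** *For three binary features, $M_3\setminus M_1$ is open in $\Delta$, and $M_3$ is not a topological manifold at any point of $M_1$.*

**Proof:** The first statement follows from Theorem 7, since $M_1$ is closed in $\Delta$.

Let $p\in M_1$ and $p_\epsilon=p+\epsilon(1,-1)^{\otimes3}$, with $\epsilon\ne0$ small. We show that $p_\epsilon\notin M_3$. This can be read from the inequalities of Seigal and Montúfar (2018), but a direct argument is short.

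Suppose that $p_\epsilon$ has a representation with a three-valued class variable $H$. Let $X_i$ be the indicator of the first value of $F_i$ minus its mean, and put $Y_i=\mathbb E[X_i\mid H]$. The tables $p_\epsilon$ and $p$ have the same two-feature marginals. Conditional independence therefore gives
$$\mathbb E[Y_i]=0,\qquad\mathbb E[Y_iY_j]=0\quad(i\ne j),\qquad\mathbb E[Y_1Y_2Y_3]=\mathbb E[X_1X_2X_3]=\epsilon .$$
So $1,Y_1,Y_2,Y_3$ are four nonzero, pairwise orthogonal functions on a three-point probability space, which is impossible. Hence $p$ is not an interior point of $M_3$.

Every neighborhood of $p$ meets the open set $M_3\setminus M_1$. To see this, mix $p$ with a small amount of a product distribution that differs from it in two marginals. If $M_3$ were a topological manifold near $p$, it would therefore have dimension seven. By invariance of domain, $p$ would be an interior point, a contradiction. □
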